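\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{oss}[defn]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal O}
\newcommand{\CC}{\mathcal C}
\newcommand{\UU}{\mathcal U}
\newcommand{\Sm}{\mathcal S}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}

\title{Inconsistency of Copula Mixture Clustering with Plug-in Marginals,\\ and a Monotone Spline Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of copulas with nonparametric marginals are used to cluster data whose groups are far from Gaussian. They are commonly fitted by an EM-like iteration, which re-estimates each marginal with a weighted spline or kernel estimator and then refits the copulas. In this paper we prove that this iteration is inconsistent. Take any two bivariate copulas from the Gaussian, Clayton, Gumbel and Frank families, with dependence of the same sign, however weak. We construct marginals for which the mixture is identifiable, the clusters overlap on a set of arbitrarily small probability, and the true model repels the iteration. When it is started from the true copulas, the true marginals and a slightly wrong mixing weight, the algorithm moves to a fixed distance from the truth and stays there, with probability tending to one. Its probability of drawing a wrong label can exceed that of the true posterior by any prescribed factor. We also give a closed-form update of the spline coefficients, of the same order of cost per step, that never decreases the likelihood.
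\end{abstract}

\noindent\textbf{Keywords:} Copulas, Clustering, Spline Quasi-Interpolation, EM algorithm, Consistency

\section{Introduction}

Model-based clustering describes a population as a finite mixture and assigns each observation according to its posterior probabilities. Copulas enlarge the range of shapes available to a cluster, since they separate its dependence from its marginals \cite{KK}. When the marginals are left unspecified, clustering becomes a problem of density estimation, in which every marginal of every cluster must be recovered from unlabelled data.

The usual approach imitates the Expectation-Maximization (EM) algorithm \cite{DLR}. Each marginal is replaced by a univariate estimate weighted by the responsibilities, and the copulas are then fitted by pseudo-likelihood \cite{GGR}. For independent coordinates this is the algorithm of \cite{BCH}, and a monotone variant is given in \cite{LHC}. Copulas enter in \cite{Mazo,MA}, under location or location-scale restrictions, and in \cite{LM} without them. In \cite{TFM}, Tamborrino, Falini and Mazzia estimate the marginals with the B-spline Hermite quasi-interpolant (BSHQI) of \cite{MS}, and let each cluster choose among the Gaussian, Clayton, Gumbel and Frank families. They describe the iteration as monotone and leave overlapping clusters for future work.

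The plug-in step is not a true maximization, because the marginals also appear inside the copula. With a single cluster this costs only efficiency \cite{GGR,CFT}. With several clusters the true model is still a fixed point of the limiting iteration, and one may expect it to be at least locally attracting. The analysis in \cite{LM} gives partial results when either the copulas or the marginals are frozen. In \cite{Lev} monotonicity is obtained for a differently smoothed objective, and in \cite{ZCL} a related scheme with parametric marginals is studied locally. To our knowledge, it has not been decided whether the plug-in iteration recovers an identifiable model from a good starting point.

In this work we show that it does not. The failure occurs for every pair of copulas from the four families with dependence of the same sign, and it persists with infinitely many data and no smoothing error. The mechanism is the following. Where two elongated clusters cross, mass can be passed from one to the other with almost no change in the fit. This is a trace of the non-identifiability of bivariate product mixtures found by Hall and Zhou \cite{HZ}. Dependence makes the transfer visible in the likelihood. However, the transfer also changes the speed at which each cluster runs through its copula, and the plug-in step ignores this effect. For suitable marginals the neglected term reverses the direction of the drift. The proof uses a Lyapunov--Schmidt reduction and comparison arguments of the kind developed for monotone dynamical systems \cite{Smith}.

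The paper is organized as follows. Section \ref{sec:spl} recalls the weighted estimator and Section \ref{sec:mod} the model. Section \ref{sec:em} describes the algorithm and states the main theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:mm} gives the monotone update, and Section \ref{sec:con} concludes.

\section{Weighted BSHQI density estimation}\label{sec:spl}

All data in this paper have coordinates in $[-4,5]$. Divide $[-5,6]$ into $N$ cells of length $h\le 1/4$. Let $M_l$ be the quadratic B-spline centred on the $l$-th cell, divided by $h$. The two extra boundary B-splines are added to their neighbours, so that each $M_l$ is a probability density. The BSHQI estimate of \cite{TFM}, for points $x_i$ with weights $w_i$, is
\begin{equation}\label{eq:qi}
\hat f(x)=\frac{\sum_i w_i\,k_h(x,x_i)}{\sum_i w_i},\qquad k_h(x,x')=M_l(x)\ \text{ for $x'$ in the $l$-th cell},
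\end{equation}
and $\hat F$ is its primitive.

\begin{oss}\label{obs:kernel}
The main theorem uses only the following properties, away from the ends of $[-5,6]$. The kernel integrates to one in each variable and satisfies $0\le k_h\le C/h$. It vanishes for $|x-x'|>2h$ and is at least $1/(Ch)$ for $|x-x'|\le h/2$. It is Lipschitz with constant $C/h^2$ in $x$, and also in $x'$ on each cell. Thus the theorem covers, for instance, the Epanechnikov kernel estimator as well.
\end{oss}

\section{Copulas Mixture Model}\label{sec:mod}

A \emph{dictionary} is a collection $\{c_\theta:\theta\in\Theta\}$ of bivariate copula densities, where $\Theta$ is a finite disjoint union of compact intervals. Thus $\theta$ specifies both a family and its parameter.

\begin{defn}
A two-cluster copula mixture is a density $p=\pi_1g_1+\pi_2g_2$, with $\pi_1+\pi_2=1$ and
\[
g_k(x,y)=f_{k1}(x)f_{k2}(y)\,c_{\theta_k}\big(F_{k1}(x),F_{k2}(y)\big),
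\]
where the $f_{kj}$ are arbitrary densities with distribution functions $F_{kj}$.
\end{defn}

Put $z(u)=\log(u/(1-u))$ and define $\ell_\theta$ by $\ell_\theta(z(u),z(v))=\log c_\theta(u,v)$. We make three assumptions.
\begin{itemize}
\item[(A1)] Each $c_\theta$ is positive and real analytic on $(0,1)^2$. The function $\ell$ is $C^3$ in $(z_1,z_2,\theta)$, and it is bounded, together with its derivatives up to order three, by a polynomial in $|z_1|+|z_2|$.
\item[(A2)] For $k=1,2$, the function $\theta\mapsto\iint c_{\theta_k}\log c_\theta$ has its only global maximum at the interior point $\theta_k$, with negative second derivative.
\item[(A3)] The function $\partial_u\partial_v\log c_\theta$ has one and the same strict sign on $(0,1)^2$ for all $\theta$ near $\theta_1$ or $\theta_2$.
\end{itemize}

\begin{lemma}\label{lem:four}
Let the dictionary consist of the Gaussian, Clayton $(\theta>0)$, Gumbel and Frank families, on compact parameter intervals that exclude independence. Then (A1)--(A3) hold for any interior $\theta_1,\theta_2$ with dependence of the same sign. Moreover, when one of $z_1,z_2$ is fixed, the first two derivatives of $\ell_\theta$ in the other are bounded.
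\end{lemma}

\begin{proof}
Let $x=-\log u$ and $y=-\log v$. As functions of $z(u)$, both $x$ and $\log x$ have bounded derivatives of every positive order. With $w=(x^\theta+y^\theta)^{1/\theta}$, the Clayton and Gumbel log-densities are
\begin{gather*}
\log(1+\theta)+(1+\theta)(x+y)-(2+1/\theta)\log(e^{\theta x}+e^{\theta y}-1),\\
x+y-w+(\theta-1)\log(xy)+(1-2\theta)\log w+\log(w+\theta-1).
\end{gather*}
The bounds follow by differentiation, using $w\le x+y$ and $\partial w/\partial x=(x/w)^{\theta-1}\le1$. The Gaussian log-density is a quadratic polynomial in the normal scores. The score $q=\Phi^{-1}(u)$, as a function of $z(u)$, satisfies $q'=O(1/(1+|q|))$ and $q''=q'(1-2u+qq')$, which gives the bounds. The Frank log-density is smooth on the closed square.

Assumption (A2) is identifiability together with positive Fisher information. The four families differ in their tails, and within each of them Kendall's tau has a nonzero derivative. As for (A3), the mixed derivative has the sign of the correlation for the Gaussian copula and equals $2\theta c_\theta$ for the Frank copula. For Clayton and Gumbel it is positive, because the generator is the Laplace transform of a nondegenerate law and so has a strictly log-convex second derivative.
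\end{proof}

\section{Expectation-Maximization for Copula Mixture Model}\label{sec:em}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with density $p$. The state of the algorithm of \cite{TFM} is the responsibility $\gamma(x,y)$ of the first cluster. One iteration consists of three steps.
\begin{itemize}
\item \textbf{Marginal step.} Give observation $i$ the weights $\gamma_{i1}=\gamma(X_i,Y_i)$ and $\gamma_{i2}=1-\gamma_{i1}$. Put $\hat\pi_k=\frac1n\sum_i\gamma_{ik}$, and compute $\hat f_{kj},\hat F_{kj}$ from \eqref{eq:qi}.
\item \textbf{Copula step.} Choose $\hat\theta_k\in\Theta$ to maximize $\sum_i\gamma_{ik}\log c_\theta(\hat F_{k1}(X_i),\hat F_{k2}(Y_i))$, omitting terms of weight zero.
\item \textbf{Expectation step.} Form $\hat p=\hat\pi_1\hat g_1+\hat\pi_2\hat g_2$ and replace $\gamma$ by $\hat\pi_1\hat g_1/\hat p$.
\end{itemize}
The \emph{population algorithm} replaces the sample by $p$ and takes for $\hat\pi_1\hat f_{1j}$ and $\hat\pi_2\hat f_{2j}$ the exact marginals of $\gamma p$ and $(1-\gamma)p$. The true posterior $\gamma^*=\pi_1g_1/p$ is one of its fixed points.

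We say that a run \emph{fails by $c$} if, from some iteration on, $|\hat\pi_1-\pi_1|\ge c$ and $\|\hat p-p\|_1\ge c$. The probability that a label drawn from $\gamma$ is wrong is
\[
\err(\gamma)=\iint (1-\gamma)\pi_1g_1+\gamma\,\pi_2g_2 .
\]
Finally, put $\gamma_s=e^s\gamma/(e^s\gamma+1-\gamma)$. Starting from $\gamma_s$ instead of $\gamma$ means multiplying the initial odds of the mixing weights by $e^s$ and changing nothing else.

\begin{theorem}\label{th:main}
Assume (A1)--(A3), and let $\pi_1\in(0,1)$ and $L>1$. There are bounded, piecewise smooth marginal densities and constants $r,c>0$ with the following properties. Call $\gamma$ a \emph{good start} if it equals $\gamma^*$ outside $\square=[0,1]^2$, and on $\square$ is continuous and within $r$ of $\gamma^*$.
\begin{itemize}
\item[a)] The clusters overlap only on $\square$, which has probability less than $1/L$. Up to labels, $p$ has only one representation as a two-cluster copula mixture.
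\item[b)] For every good start $\gamma$ and every $s\in[-r,r]$, the population algorithm started from $\gamma_s$ converges. It fails by $c$ for all such $s$, with at most one exception.
\item[c)] Let $h\to0$ and $nh^2/\log n\to\infty$, as under Rice's rule $N=2\lceil n^{1/3}\rceil$. With probability tending to one, the following holds for all good starts $\gamma$ with Lipschitz constant at most $1/h$ on $\square$: the algorithm started from $\gamma_s$ fails by $c$ for all $s\in[-r,r]$, with at most one exception.
\item[d)] Fix $s$ with $0<|s|\le r$ and start from $\gamma^*_s$, that is, from the true copulas, the true marginals and a wrong weight. Then the population algorithm fails by $c$, and if $s<0$ its iterates eventually satisfy $\err(\gamma)\ge L\err(\gamma^*)$. Under the conditions of c), the same holds for the sample algorithm with probability tending to one.
\end{itemize}
\end{theorem}

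\begin{oss}
In d) the initial Kullback--Leibler divergence from $p$ is arbitrarily small, and by Pinsker's inequality the final one is at least $c^2/2$. Hence the population likelihood decreases. This cannot happen when both copulas are fixed at independence, since the population algorithm is then an exact EM algorithm.
\end{oss}

\begin{oss}
The proof also applies when the copulas are known and the copula step is omitted. By c), a good start whose mixing weight is perturbed by a small continuous random variable leads to failure with probability tending to one.
\end{oss}

\section{Overlapping clusters}\label{sec:proof}

Reflecting one coordinate if necessary, we take the sign in (A3) to be positive. Write $c_k=c_{\theta_k}$. For $u'<u$ and $v\le\frac12$, (A3) gives $c_\theta(u',\frac12)c_\theta(u,v)\le c_\theta(u',v)c_\theta(u,\frac12)$. Integrating in $u'$, and arguing in the same way for $v\ge\frac12$ and with the variables exchanged, we find that
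\begin{equation}\label{eq:strip}
c_\theta(u,v)\le C\quad\text{if $\theta$ is near $\theta_1$ or $\theta_2$ and one of $u,v$ lies in }[\tfrac14,\tfrac34].
\end{equation}

\subsection{Choice of two profiles}

Let $v(\cdot)$ and $u(\cdot)$ be the quantile functions of the densities $c_1(\frac12,\cdot)$ and $c_2(\cdot,\frac12)$, and put
\[
\beta(y)=\pi_1^{-1}\partial_u\log c_1(\tfrac12,v(y)),\qquad \alpha(x)=\pi_2^{-1}\partial_v\log c_2(u(x),\tfrac12).
\]
These functions have positive derivatives by (A3), and belong to $L^2(0,1)$ by (A1) and \eqref{eq:strip}. A function on $\square$ is \emph{additive} if it has the form $f(x)+g(y)$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\square)$ after removal of the orthogonal projections on the additive functions. For products of a function of $x$ and a function of $y$, it is the product of two covariances. Hence all inner products among
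\[
G_0=\alpha(x)\beta(y),\qquad G_1=x\beta(y),\qquad G_2=y\alpha(x)
\]
are positive, and $\mu=\langle G_1+G_2,G_1\rangle/\langle G_1+G_2,G_1+G_2\rangle$ lies in $(0,1)$.

Given smooth positive functions $a(x),b(y)$ on $[0,1]$, with primitives $A,B$ vanishing at $0$, and given $\omega_1(y),\omega_2(x)$ in $L^2$, define
\[
W=a+b,\qquad U_t=A\beta-B\alpha+t(G_1+G_2),\qquad V=a\,(G_1+\omega_1)-b\,(G_2+\omega_2).
\]
Let $\tilde U_t$ be $U_t$ minus its projection on the additive functions in $L^2(W^{-1}dx\,dy)$. The drift of the algorithm will be governed by
\begin{equation}\label{eq:H}
H(t)=\iint \tilde U_t\,(\tilde U_t+V)\,W^{-1}.
\end{equation}

\begin{lemma}\label{lem:prof}
Let $C_0>0$, let $b_0>0$ be small enough, and put $a_0=1-b_0$. There are smooth $a\ge a_0$ and $b\ge b_0$, a constant $H_*>0$, and numbers
\[
-a_0<t_1<t_2<t_3=-\mu/2<0<t_4<t_5<t_6<b_0
\]
such that, whenever $\|\omega_1\|_2,\|\omega_2\|_2\le C_0$,
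\[
H\le -H_*\ \text{ on }[t_3,t_4],\qquad H(t_2)\ge H_*,\qquad H(t_5)\ge H_* .
\]
Moreover $\iint\min(a,b)\le2b_0$, and $(a,b)=(a_0,b_0)$ on a set of area at least $3/4$.
\end{lemma}

\begin{proof}
Put $U_t^0=\sigma G_0+t(G_1+G_2)$ and
\[
H_0(t)=\langle U^0_t,\;U^0_t+a_0G_1-b_0G_2\rangle .
\]
This is a convex quadratic in $t$, and for $\sigma=0$ its roots are $0$ and $b_0-\mu$. Take $b_0<\mu/2$ so small that $\langle G_0,a_0G_1-b_0G_2\rangle>0$. Choose $t_2\in(-a_0,b_0-\mu)$ and $t_5=b_0/2$. For small $\sigma<0$, the function $H_0$ is positive at $t_2,t_5$ and negative at $t_3$ and $0$. It is therefore negative on $[t_3,t_4]$ for some $t_4>0$. Choose $t_1,t_6$ arbitrarily in the stated ranges. It remains to make $H$ uniformly close to $H_0$ on $[-1,1]$.

Fix $\delta>0$. For $q>|\sigma|$ the function
\[
(q+\sigma)\alpha(x)+\int_0^x\big(a_0-(q+\sigma)\alpha'\big)_+\;-\;a_0x
\]
is nondecreasing and square integrable. As $q\to\infty$ the integral tends to zero uniformly, by dominated convergence. Approximate this function in $L^2$ by a nondecreasing step function, smooth each jump over a short interval, and let $a$ be $a_0$ plus the derivative of the result. Construct $b$ in the same way from $q\beta$ and $b_0$. Then, up to constants, $A$ and $B$ are within $\delta$ of $(q+\sigma)\alpha$ and $q\beta$ in $L^2$. By shortening the intervals we ensure that $\{a>a_0\}$ and $\{b>b_0\}$ have measure at most $\delta$, and that $|\{b>b_0\}|\int a\le b_0$. For $\delta\le1/8$ this gives the last two claims.

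Remove from $U_t$ and $U^0_t$ their unweighted additive parts. Then $U_t\to U^0_t$ in $L^2$ as $\delta\to0$. Write $\tilde U_t=U_t-f(x)-g(y)$ with $\int g=0$. The normal equations give $f(x)=\int(U_t-g)\,\kappa_x\,dy$, where $\kappa_x$ is the probability density proportional to $1/W(x,\cdot)$. This density attains its maximum on a set of measure at least $1-\delta$, so $\|\kappa_x-1\|_2^2\le\delta/(1-\delta)$. Hence $\|f\|_2\le2\sqrt\delta\,(\|U_t\|_2+\|g\|_2)$. The other normal equation gives the same bound for $\|g+\int f\|_2\ge\|g\|_2$, with $f$ in place of $g$. Thus $\tilde U_t\to U_t^0$ in $L^2$.

The functions $1/W$, $a/W$ and $b/W$ are bounded by $1$ and tend in measure to $1$, $a_0$ and $b_0$. Their products with $\tilde U_t$ therefore converge in $L^2$, uniformly for $|t|\le1$. Since $U^0_t$ is orthogonal to $\omega_1$ and $\omega_2$, we obtain $H\to H_0$ uniformly in $t,\omega_1,\omega_2$.
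\end{proof}

We apply the lemma with $b_0\le\mu/(40L)$ and with the constant $C_0$ of Lemma \ref{lem:exp} below, which does not depend on $a$ or $b$. From now on $a,b$ are fixed.

\subsection{The synthetic model}

Let $\eps>0$ be small. Both marginals of cluster $k$ are supported on $S_k$, where
\[
S_1=[-2,-1]\cup[0,1]\cup[2,3],\qquad S_2=[-4,-3]\cup[0,1]\cup[4,5],
\]
and they are constant on each outer interval. They are determined by the following conditions on $[0,1]$:
\begin{align*}
\pi_1f_{11}&=\eps a, & F_{11}(0)&=\tfrac12, & f_{12}\,c_1(\tfrac12,F_{12})&\text{ constant}, & F_{12}(0)&=1-F_{12}(1)=\eps^3,\\
\pi_2f_{22}&=\eps b, & F_{22}(0)&=\tfrac12, & f_{21}\,c_2(F_{21},\tfrac12)&\text{ constant}, & F_{21}(0)&=1-F_{21}(1)=\eps^3.
\end{align*}
The first cluster is essentially a horizontal bar and the second a vertical bar. They meet only on $\square$, which has probability $O(\eps)$. By \eqref{eq:strip} the two constants are $1-O(\eps^3)$, and $f_{12},f_{21}$ are bounded below on $[0,1]$ uniformly in $\eps$.

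\begin{lemma}\label{lem:id}
For small $\eps$, Theorem \ref{th:main}~a) holds. If a sequence of two-cluster copula mixtures tends to $p$ in $L^1$, then, up to labels, their weights converge to the true ones and their components converge weakly to the true ones.
\end{lemma}

\begin{proof}
Let $\hat\pi_1\hat g_1+\hat\pi_2\hat g_2=p$. Each $\hat g_k$ is positive exactly on a product set. Up to null sets, a product set that lies in $S_1^2\cup S_2^2$ and meets $(S_k\setminus[0,1])^2$ lies in $S_k^2$. So, after relabelling, $\hat\pi_k\hat g_k=\pi_kg_k$ outside $\square$. In particular $\lambda=\pi_1/\hat\pi_1$ is close to $1$. Also $\hat F_{1j}=\lambda F_{1j}$ on $[-2,-1]$ and $1-\hat F_{1j}=\lambda(1-F_{1j})$ on $[2,3]$.

Comparing the conditional densities of $y$ given $x$ on these two intervals, we find that $f_{12}(y)c_1(u,F_{12}(y))$ equals
\[
\hat f_{12}(y)\,c_{\hat\theta_1}(\lambda u,\hat F_{12}(y))\ \text{ for }u<\tfrac12,\qquad
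\hat f_{12}(y)\,c_{\hat\theta_1}(\lambda u+1-\lambda,\hat F_{12}(y))\ \text{ for }u>F_{11}(1).
\]
By analyticity both identities hold on $[\frac14,\frac34]$. Hence $c_1(\frac12,\cdot)=c_1(\frac12+\frac{1-\lambda}\lambda,\cdot)$, and (A3) forces $\lambda=1$. Then $c_{\hat\theta_1}=c_1$ on $(0,\frac12)\times(0,\eps^3)$, and so everywhere. Integrating the first identity in $y$ gives $\hat F_{12}=F_{12}$. Conditioning on $y\in[-2,-1]$ gives $\hat F_{11}=F_{11}$ in the same way. The second cluster is symmetric.

For the last claim, the functions $\hat\pi_k\hat f_{kj}$ are dominated by marginals that converge in $L^1$. Along a subsequence they converge weakly in $L^1$, and the weights and copula parameters converge too. Passing to the limit in the distribution functions gives a representation of $p$, which must be the true one.
\end{proof}

\subsection{The population iteration}

Outside $\square$ the responsibilities remain equal to $0$ or $1$. On $\square$ write $p=\eps P$ and use the state
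\[
\nu=(\gamma-\gamma^*)P\in C(\square),
\]
with the supremum norm $\|\cdot\|$. Let $\xi(x)$ and $\zeta(y)$ be the marginals of $\nu$, and $\bar\nu$ its integral. The two weighted populations are $\pi_1g_1+\eps\nu$ and $\pi_2g_2-\eps\nu$, so that $\hat\pi_1=\pi_1+\eps\bar\nu$. Let
\[
E_1=\hat f_{12}\,c_{\hat\theta_1}(\hat F_{11},\hat F_{12}),\qquad E_2=\hat f_{21}\,c_{\hat\theta_2}(\hat F_{21},\hat F_{22})
\]
be the fitted conditional densities, and $E_1^*,E_2^*$ their values at $\nu=0$. On $\square$ we have
\[
P=aE_1^*+bE_2^*,\qquad \hat p/\eps=\hat P=(a+\xi)E_1+(b-\zeta)E_2 .
\]
With $R=P/\hat P-1$, one iteration is the map
\begin{equation}\label{eq:T}
T\nu=(a+\xi)E_1(1+R)-aE_1^*=bE_2^*-(b-\zeta)E_2(1+R),\qquad T0=0 .
\end{equation}

We write $\OO(\cdot)$ for a uniform bound up to a constant, which may depend on $a,b$, and a fixed power of $\log(1/\eps)$. Define $\beta_\eps,\alpha_\eps$ like $\beta,\alpha$, with $F_{12}(y),F_{21}(x)$ in place of $v(y),u(x)$. They are $\OO(1)$. They converge pointwise to $\beta,\alpha$ and have bounded fourth moments, so they converge in $L^2$.

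\begin{lemma}\label{lem:exp}
For small $\eps$ and $t_1\le\nu\le t_6$, the $E_k$ are continuously differentiable in $\nu$, with $DE_k=\OO(\eps)$. Moreover:
\begin{itemize}
\item[a)] $E_1^*=1+\eps A\beta_\eps+\OO(\eps^2)$ and $E_2^*=1+\eps B\alpha_\eps+\OO(\eps^2)$;
\item[b)] if $\nu=t+\OO(\eps|t|)$ for a number $t$, then
\[
E_1-E_1^*=\eps t\,(x\beta_\eps+\omega_1)+\OO(\eps^2|t|),\qquad E_2-E_2^*=-\eps t\,(y\alpha_\eps+\omega_2)+\OO(\eps^2|t|),
\]
where $\omega_1(y),\omega_2(x)$ are $\OO(1)$ and have $L^2$ norms at most a constant $C_0$ independent of $a,b$;
\item[c)] $\int_0^1[(a+\xi)E_1-aE_1^*]\,dy=\xi+\OO(\eps^3\|\nu\|)$ and $\int_0^1[bE_2^*-(b-\zeta)E_2]\,dx=\zeta+\OO(\eps^3\|\nu\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
We treat the first cluster. Let $Z$ be the primitive of $\zeta\,1_{[0,1]}$. On $S_1$,
\[
z(\hat F_{12})-z(F_{12})=\log\Big(1+\frac{\eps Z}{\pi_1F_{12}}\Big)-\log\Big(1+\frac{\eps(\bar\nu-Z)}{\pi_1(1-F_{12})}\Big).
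\]
Since $f_{12}$ is bounded below on $[0,1]$, this has $\nu$-derivative $O(\eps)$. The same holds for $\log\hat f_{12}$. It also holds for $z(\hat F_{11})$, since $F_{11}\in[\frac12,\frac34]$ on $[0,1]$.

The copula step maximizes $\iint\ell_\theta(z(\hat F_{11}),z(\hat F_{12}))\,(\pi_1g_1+\eps\nu)$. Each moment of $z(F_{11})$ and $z(F_{12})$ is bounded uniformly in $\eps$, both under $g_1$ and under Lebesgue measure on $\square$. By (A1), the criterion and its first two $\theta$-derivatives have $\nu$-derivative $O(\eps)$. By (A2) and the implicit function theorem, $\hat\theta_1$ is unique and $C^1$, with $D\hat\theta_1=O(\eps)$. For small $\eps$, none of these constants depends on $a,b$.

On $\square$ the derivatives of $\ell$ are $\OO(1)$, so $DE_1=\OO(\eps)$. Part a) is Taylor's formula with $F_{11}=\frac12+\eps A/\pi_1$. For b), expand $\log E_1-\log E_1^*$ to first order and evaluate the derivatives at $(\frac12,F_{12}(y),\theta_1)$. The error is $\OO(\eps^2|t|)$. The only increment that depends on $x$ is
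\[
\hat F_{11}-F_{11}=\eps t\,(x-\tfrac12)/\pi_1+\OO(\eps^2|t|).
\]
The other increments are $O(\eps|t|)$, and are multiplied by functions of $y$ whose $L^2$ norms are bounded independently of $a,b$.

Finally, $1-\int_0^1E_1\,dy$ is the mass of $c_{\hat\theta_1}(\hat F_{11}(x),\cdot)$ on two end intervals of length $\eps^3\pi_1/\hat\pi_1$. By \eqref{eq:strip} and (A1), this mass and its $\nu$-derivative are $\OO(\eps^3)$. This gives c).
\end{proof}

Thus $T=T_0+\OO(\eps)$ in $C^1$, where $T_0$ is obtained by setting all $E_k,E_k^*$ equal to $1$. Put $\Gamma=(a+\xi)/(W+\xi-\zeta)$. It takes values in $[\gamma_0,1-\gamma_0]$ for some fixed $\gamma_0>0$. For $w\in C(\square)$ with marginals $w^X,w^Y$, put $J_\Gamma w=(1-\Gamma)w^X+\Gamma w^Y$. A direct computation gives
\begin{equation}\label{eq:T0}
T_0\nu=J_\Gamma\nu,\qquad DT_0(\nu)=\frac{W}{W+\xi-\zeta}\,J_\Gamma .
\end{equation}
So $T_0$ is an averaging map, and it fixes the constants.

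Let $[w]$ be the length of the smallest interval $[m_-,m_+]$ that contains the values of $w^X$ and $w^Y$. Both have mean $\bar w$, so both marginals of $J_\Gamma w$ lie between $m_-+\gamma_0(\bar w-m_-)$ and $m_+-\gamma_0(m_+-\bar w)$. Therefore $[J_\Gamma w]\le(1-\gamma_0)[w]$, while $\osc J_\Gamma w\le[w]$. Define the seminorm $|w|_*=[w]+\frac{\gamma_0}2\osc w$ and put $\kappa=1-\gamma_0/2$. Then $J=J_\Gamma$ satisfies
\begin{equation}\label{eq:avg}
|Jw|_*\le\kappa|w|_*+\eta\|w\|,\qquad \min Jw\ge\min w-\eta\|w\|
\end{equation}
with $\eta=0$. Introduce the convex cones
\[
\CC=\{w:|w|_*\le\Lambda\min w\},\qquad \CC'=\{w:|w|_*\le\tfrac\Lambda2\min w\},
\]
with $\Lambda$ so large that $ab/W$ is interior to $\CC'$. Write $w\succeq w'$ if $w-w'\in\CC$. This implies $w\ge w'$ pointwise. Since $\frac{\gamma_0}2\osc w\le|w|_*\le4\|w\|$, there is a constant $C_1$ such that:
\begin{itemize}
\item[(C1)] $\|w\|\le C_1\min w$ if $w\in\CC$, and $\|w\|\le C_1|w|_*$ if $w\notin\CC'\cup(-\CC')$;
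\item[(C2)] $w\succeq w'$ whenever $w\in\CC'$ and $\|w'\|\le\|w\|/C_1$.
\end{itemize}
Fix $\eta>0$ with $\eta C_1\le\frac12$, $\kappa'=\kappa+\eta C_1<1$ and $\kappa\Lambda+\eta C_1\le\Lambda(1-\eta C_1)$. Every linear operator that satisfies \eqref{eq:avg} then maps $\CC$ into $\CC$.

By \eqref{eq:T0}, if $\delta_0$ and then $\eps$ are small, $DT(\nu)$ satisfies \eqref{eq:avg} with $\eta/2$ on the convex set
\[
\UU=\{\nu:\ t_1\le\nu\le t_6,\ |\nu|_*\le\delta_0\}.
\]
In particular $T$ preserves the order $\succeq$ on $\UU$, and
\begin{equation}\label{eq:tube}
|T\nu|_*\le\kappa|\nu|_*+\OO(\eps).
\end{equation}

\begin{lemma}\label{lem:drift}
For small $\eps$ there are a $C^1$ curve $\nu(t)$ in $\UU$ and a $C^1$ real function $d(t)$, for $t\in[t_2,t_5]$, such that
\[
T\nu(t)=\nu(t)+d(t),\qquad \bar\nu(t)=t,\qquad\nu(0)=0,\qquad \nu'(t)=1+\OO(\eps).
\]
Furthermore $d(t_2)>0>d(t_5)$, and $d(t)/t$ has a positive lower bound on $[t_3,t_4]\setminus\{0\}$. In particular $d'(0)>0$.
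\end{lemma}

\begin{proof}
For small $\delta_0$ the set $\{\bar\nu=t,\ |\nu|_*\le\delta_0\}$ lies in $\UU$. By \eqref{eq:tube} it is invariant under $\nu\mapsto T\nu-\overline{T\nu}+t$. By \eqref{eq:avg} and (C1), this map is a contraction for $|\cdot|_*$. Its fixed point $\nu(t)$ is $C^1$ in $t$, vanishes at $t=0$, and satisfies $|\nu(t)|_*=\OO(\eps)$. At this point \eqref{eq:avg} holds for $DT$ with $\OO(\eps)$ in place of $\eta$. Since $|\nu'|_*=|DT\,\nu'|_*$ and $\nu'$ has mean one, $\nu'=1+\OO(\eps)$. Hence $\nu(t)=t+\OO(\eps|t|)$.

We now compute $d$. Integrate the first form of \eqref{eq:T} in $y$ and the second in $x$. By Lemma \ref{lem:exp}~c),
\begin{equation}\label{eq:marg}
\int_0^1E_1R\,dy=\frac d{a+\xi}+\OO(\eps^3|t|),\qquad \int_0^1E_2R\,dx=-\frac d{b-\zeta}+\OO(\eps^3|t|).
\end{equation}
Integrating again and subtracting,
\begin{equation}\label{eq:key}
d\,\Big(\int_0^1\frac{dx}{a+\xi}+\int_0^1\frac{dy}{b-\zeta}\Big)=\iint(E_1-E_2)R+\OO(\eps^3|t|).
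\end{equation}
Form $U_t,\tilde U_t,V$ with $\alpha_\eps,\beta_\eps$ in place of $\alpha,\beta$. Parts a) and b) of Lemma \ref{lem:exp} give
\begin{align}
E_1-E_2&=\eps\,[U_t+t(\omega_1+\omega_2)]+\OO(\eps^2),\label{eq:E}\\
\hat P-P&=\xi-\zeta+\eps t\,[U_t+t(\omega_1+\omega_2)+V]+\OO(\eps^2|t|).\label{eq:P}
\end{align}
Thus $R=\OO(\eps|t|)$. Then $d=\OO(\eps^2|t|)$ by \eqref{eq:key}, and both marginals of $R$ are $\OO(\eps^2|t|)$ by \eqref{eq:marg}. The additive part of \eqref{eq:E} therefore contributes only $\OO(\eps^3|t|)$ to \eqref{eq:key}, whose right side becomes $\eps\iint\tilde U_tR+\OO(\eps^3|t|)$.

Next, $R=-(\hat P-P)/W+\OO(\eps^2|t|)$, and $\tilde U_t/W$ annihilates the additive terms of \eqref{eq:P}. Letting $\alpha_\eps,\beta_\eps$ tend to $\alpha,\beta$, we conclude that the right side of \eqref{eq:key} is
\[
-\eps^2\,t\,\big(H(t)+o(1)\big)\qquad(\eps\to0),
\]
uniformly in $t$. The factor of $d$ in \eqref{eq:key} lies between two positive constants. The claims follow from Lemma \ref{lem:prof}, which allows $\omega_1,\omega_2$ to depend on $\eps$ and $t$.
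\end{proof}

The term $V$ in \eqref{eq:H} is the change of the conditional densities caused by the transfer of mass. Without it $H$ would be nonnegative.

\subsection{The sample iteration}

From now on $\eps$ is fixed and small, and $o(\cdot)$ refers to convergence in probability under the conditions of Theorem \ref{th:main}~c). Because of the gaps in $S_1\cup S_2$, the sample algorithm also keeps the responsibilities outside $\square$ equal to $0$ or $1$. It thus defines a map $T_n$ of the state $\nu$. On $[0,1]$ put
\[
\chi(x)=\int_0^1k_h(x,x')\,dx',\qquad S\varphi(x)=\frac1{\chi(x)}\int_0^1k_h(x,x')\varphi(x')\,dx',
\]
and let $\Sm$ apply $S$ in both variables. By Observation \ref{obs:kernel}, $\chi$ is bounded below, $\Sm$ is an averaging operator, and $\Sm w\to w$ uniformly on compact subsets of $C(\square)$. The marginals of $\Sm w$ are $Sw^X$ and $Sw^Y$ up to $O(h)\|w\|$. Applying $\Sm$ changes the primitives of the marginals, and integrals against a fixed Lipschitz function, by $O(h)\|w\|$. In particular $|\Sm w|_*\le|w|_*+O(h)\|w\|$. Put $\|w\|_h=\|w\|+h\operatorname{Lip}(w)$.

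\begin{lemma}\label{lem:sample}
There is a constant $C_2$ such that, for every fixed $C_3$, uniformly over $\nu\in\UU$ with $|\nu|_*\le\delta_0/2$ and $\|\nu\|_h\le C_3$, and over Lipschitz $w$:
\begin{itemize}
\item[a)] $\|T_n\nu-T\Sm\nu\|=o(1)$ and $\|DT_n(\nu)w-DT(\Sm\nu)\Sm w\|=o(1)\|w\|_h$;
\item[b)] $\|T_n\nu\|_h\le C_2$ and $\|DT_n(\nu)w\|_h\le C_2\|w\|$, with probability tending to one.
\end{itemize}
\end{lemma}

\begin{proof}
Cut each mesh square into $q^2$ equal squares, and intersect them with $\square$. By Bernstein's inequality and a union bound, the empirical masses of all these pieces differ from their probabilities by $O(h\sqrt{\log n/n}+\log n/n)=o(h^2)$. A function $\varphi$ varies by at most $2\|\varphi\|_h/q$ on each piece. Since $q$ is arbitrary, the empirical and true integrals of $\varphi$ over the part of any mesh square in $\square$ differ by $o(h^2)\|\varphi\|_h$, simultaneously for all $\varphi$. The same argument in one variable applies to the observations outside $\square$, whose weights are fixed. Consequently
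\begin{equation}\label{eq:lln}
\hat\pi_1\hat f_{11}(x)=\int k_h(x,x')\,(\pi_1f_{11}+\eps\xi1_{[0,1]})(x')\,dx'+o(1),
\end{equation}
and likewise for the other marginals. On $[0,1]$ the right side is $\chi\,(\pi_1f_{11}+\eps S\xi)+o(1)$.

The quantities $\hat\pi_k$, $\hat\pi_k\hat F_{kj}$ and, on $[0,1]$, $\hat\pi_k\hat f_{kj}/\chi$ are affine in $\nu$. The same estimate shows that they differ by $o(1)$ from their population counterparts at $\Sm\nu$, and that their linear parts differ by $o(1)\|w\|_h$.

We turn to the copula step. By \eqref{eq:lln}, $\hat f_{kj}$ is at least a constant multiple of $f_{kj}$ on $S_k$. Hence $|z(\hat F_{kj})|\le|z(F_{kj})|+C$ there. The $\nu$-derivative of $z(\hat F_{kj})$ is bounded, since $\nu$ moves mass only near $[0,1]$ and a fixed positive mass lies on either side. Where $F_{kj}\in[\delta,1-\delta]$, the function $z(\hat F_{kj})$ and its $\nu$-derivative are uniformly close to their population counterparts, which are uniformly Lipschitz for $\|w\|\le1$. By (A1), the remaining observations contribute at most an empirical average of a fixed integrable function over a set of probability $O(\delta)$. Letting $\delta\to0$, we see that the criterion divided by $n$, its first two $\theta$-derivatives and its mixed derivative in $\theta$ and $\nu$ all converge in the sense of a). By (A2) and the implicit function theorem, so do $\hat\theta_k$ and $D\hat\theta_k$. The same domination gives $|D\hat\theta_k\,w|\le C\|w\|$.

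On $\square$ the factor $\chi(x)\chi(y)$ cancels from $\hat\pi_1\hat g_1/\hat p$. What remains is a fixed smooth function of the quantities just treated, and these range over a compact subset of its domain. This proves a). Each cell contains $O(nh)$ observations. So the fitted marginals have Lipschitz constants $O(1/h)$, and their derivatives in the direction $w$ have $\|\cdot\|_h$-norms $O(\|w\|)$. This proves b).
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Part a) is Lemma \ref{lem:id}. We treat the two algorithms together by writing an orbit as
\[
\nu_{m+1}=T\Sm\nu_m+e_m .
\]
For the population algorithm $\Sm$ is the identity and $e_m=0$. For the sample algorithm, take $C_3\ge C_2$ large enough to cover all the starts. Then $\sup_m\|e_m\|=o(1)$ as long as the orbit satisfies the hypotheses of Lemma \ref{lem:sample}. All the estimates below hold on one event of probability tending to one. For large $n$ the operators $DT(\nu)\Sm$, their averages, and small perturbations of them satisfy \eqref{eq:avg}.

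\paragraph{Step 1: comparison with the curve.} Let $\nu_m\in\UU$ with $|\nu_m|_*\le\delta_0/2$. Then $\Sm\nu_m\in\UU$, and $|\nu_{m+1}|_*\le\delta_0/2$ by \eqref{eq:tube}. Suppose that $\nu_m\succeq\nu(t)$, where $t$ lies in a fixed compact subset of $\{t_2\}\cup(0,t_4]$, so that $d=d(t)$ is bounded below by a positive constant. Since $T\Sm$ preserves the order,
\[
\nu_{m+1}\succeq T\Sm\nu(t)+e_m=\nu(t)+d+o(1)\succeq\nu(t+d/2).
\]
The last relation holds by (C2), because the difference is $\frac d2(1+\OO(\eps))+o(1)$. The symmetric statement holds for upper bounds, with $t$ in $[t_3,0)\cup\{t_5\}$.

For small $r$, every start satisfies $\nu(t_2)\preceq\nu_0\preceq\nu(t_5)$ and $|\nu_0|_*\le\delta_0/2$. By induction the whole orbit does, and so it stays in $\UU$. Moreover, if $\nu_m\succeq\nu(t)$ at some time, for a fixed $t>0$, then $\nu_m\succeq\nu(t_4)$ from some later time on. If $\nu_m\preceq\nu(t)$ for a fixed $t<0$, then eventually $\nu_m\preceq\nu(t_3)$. Since $\hat\pi_1=\pi_1+\eps\bar\nu_m+o(1)$, Lemma \ref{lem:id} shows that in both cases the run fails by a fixed $c>0$.

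\paragraph{Step 2: an orbit fails or stays near the truth.} Fix a small $\varrho>0$, and choose $r$ so that all starts have norm at most $\varrho$. Suppose that at some time $\nu_m\in\pm\CC'$ and $\|\nu_m\|\ge\varrho$. By (C2), Step 1 applies with $t=\pm\varrho/(2C_1)$, and the run fails.

Otherwise, (C1) gives $\|\nu_m\|\le C_1|\nu_m|_*+\varrho$ for all $m$. Since $T0=0$, \eqref{eq:avg} yields
\[
|\nu_{m+1}|_*\le\kappa'|\nu_m|_*+\eta\varrho+o(1).
\]
Hence $\|\nu_m\|\le C\varrho$ for all $m$, with $C$ independent of $\varrho$.

\paragraph{Step 3: at most one orbit stays.} Suppose that the orbits from $\gamma_s$ and $\gamma_{s'}$, with $s>s'$, both stay in this ball. Let $w_m$ be their difference. Then
\begin{equation}\label{eq:w0}
w_0=\int_{s'}^sP\gamma_\tau(1-\gamma_\tau)\,d\tau=(s-s')\big(ab/W+\OO(\eps)+O(r)\big)\in\CC'.
\end{equation}
We claim that $w_m\in\CC$ and $w_{m+1}=J_mw_m$, where $\|J_m-DT(0)\Sm\|$ is as small as we wish for small $\varrho$ and large $n$.

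In the population case this is the mean value theorem. In the sample case, assume inductively that $\|w_m\|_h\le C\|w_m\|$, which holds for $m=0$ by \eqref{eq:w0}. Lemma \ref{lem:sample}~a) gives the claim with an error $o(1)\|w_m\|$, which we absorb in $J_m$ as an operator of rank one. By \eqref{eq:avg} and (C1), $w_{m+1}\in\CC$ and $\|w_{m+1}\|\ge\|w_m\|/(2C_1)$. Lemma \ref{lem:sample}~b) then gives $\|w_{m+1}\|_h\le2C_1C_2\|w_{m+1}\|$, which closes the induction.

The function $e=\nu'(0)=1+\OO(\eps)$ satisfies $DT(0)e=e+d'(0)$, with $d'(0)>0$. By (C2), $J_me\succeq(1+d'(0)/2)e$ for all $m$, and $w_0\succeq c'e$ for some $c'>0$. Therefore $w_m\succeq c'(1+d'(0)/2)^me$, which is unbounded. This contradiction proves c) and the failure statement in b).

\paragraph{Step 4: convergence.} In the population case, consecutive increments $w_m=\nu_{m+1}-\nu_m$ are related by operators that satisfy \eqref{eq:avg}. If some increment lies in $\CC$ or in $-\CC$, then so do all later ones. The orbit is then monotone and bounded, and $\sum\|w_m\|<\infty$ by (C1). Otherwise $|w_{m+1}|_*\le\kappa'|w_m|_*$ and $\|w_m\|\le C_1|w_m|_*$ for all $m$. In both cases the orbit converges.

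\paragraph{Step 5: part d).} By \eqref{eq:w0}, the start $\gamma_s^*$ corresponds to a fixed nonzero element of $\operatorname{sign}(s)\,\CC'$. So the run fails, by (C2) and Step 1. If $s<0$, then eventually $\nu_m\le\nu(t_3)=-\mu/2+\OO(\eps)$. On the set where $(a,b)=(a_0,b_0)$ we then have $1-\gamma\ge\mu/2+\OO(\eps)$ and $\pi_1g_1=\eps(a_0+\OO(\eps))$. This set has area at least $3/4$, so $\err(\gamma)\ge\eps\mu/8$. On the other hand,
\[
\err(\gamma^*)\le2\eps\,(1+\OO(\eps))\iint\min(a,b)\le5\eps b_0\le\frac{\eps\mu}{8L}.
\]
This completes the proof. \qed

\section{A monotone update of the spline coefficients}\label{sec:mm}

The defect can be removed without giving up a closed form. We use the minorization principle of \cite{HL}. The correction has the form of additional left- and right-censored observations, in the spirit of the self-consistency equations of \cite{Turn}.

Consider any fixed number $K$ of clusters and a dictionary as in Lemma \ref{lem:four}. Write each marginal as
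\[
f=\sum_l\lambda_lM_l/|\lambda|,\qquad |\lambda|=\sum_l\lambda_l,\qquad\lambda\in[n^{-2},1]^N,
\]
and let $I_l$ be the primitive of $M_l$. Fix a cluster and a coordinate, with data $x_i$ and responsibilities $\gamma_i$. Let $\ell_i(z)$ be the copula log-density of observation $i$ as a function of the logit of this coordinate. Let $\dot\ell_i$ be its derivative at the current value, and choose
\[
\Lambda_i\ge8\max(\|\ell_i'\|_\infty,\|\ell_i''\|_\infty),
\]
which is possible by Lemma \ref{lem:four}. Put
\begin{align*}
\mathsf u_l&=\sum_i\gamma_i\Big[\frac{M_l(x_i)}{f(x_i)}+(\Lambda_i+\dot\ell_i)\frac{I_l(x_i)}{F(x_i)}+(\Lambda_i-\dot\ell_i)\frac{1-I_l(x_i)}{1-F(x_i)}\Big],\\
\mathsf v_l&=\sum_i\gamma_i\Big[1+\Lambda_i\frac{I_l(x_i)}{F(x_i)}+\Lambda_i\frac{1-I_l(x_i)}{1-F(x_i)}\Big].
\end{align*}
The \emph{corrected algorithm} updates the marginals one after the other, replacing each $\lambda_l$ by the point of $[n^{-2},1]$ nearest to $\lambda_l\mathsf u_l/\mathsf v_l$. The other steps are unchanged. Since $I_l(x_i)\in\{0,1\}$ for all but three values of $l$, cumulative sums give the update in $O(n+N)$ operations.

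\begin{theorem}\label{th:mm}
The corrected algorithm has the following properties.
\begin{itemize}
\item[a)] It never decreases the likelihood. At a fixed point, the spline coefficients satisfy the first-order conditions for maximizing the likelihood over $[n^{-2},1]^N$.
\item[b)] Let $p$ be any density on $[-4,5]^2$ and let $N\le n$. With probability tending to one, for every start $\hat p^{(0)}$ in the spline model, all iterates satisfy
\[
\|\hat p-p\|_1^2\le C\Big(\Delta_++\frac{N\log n}n\Big),\qquad \Delta=\frac1n\sum_i\log\frac{p}{\hat p^{(0)}}(X_i,Y_i).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $\psi(t)=e^t-1-t$, so that $\psi(t)\ge t^2/(2+|t|)$. If $m=\max(|t|,|t'|)$, then $\min(2m^2,4m)\le8m^2/(2+m)$. Hence Taylor's formula at the current value $z$ gives
\[
\ell_i(z+t-t')\ge\ell_i(z)+\dot\ell_i\,(t-t')-\Lambda_i\big(\psi(t)+\psi(t')\big).
\]
Apply this with $t$ and $t'$ equal to the changes of $\log\sum_l\lambda_lI_l(x_i)$ and $\log\sum_l\lambda_l(1-I_l(x_i))$ when $\lambda$ is replaced by $\tilde\lambda$. These logarithms then carry the nonnegative coefficients $\Lambda_i\pm\dot\ell_i$. Bound them, and $\log\sum_l\tilde\lambda_lM_l(x_i)$, from below by Jensen's inequality. Bound $-\log|\tilde\lambda|$ from below by its tangent.

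Up to a constant, the expected complete log-likelihood is then at least $\sum_l(\lambda_l\mathsf u_l\log\tilde\lambda_l-\mathsf v_l\tilde\lambda_l)/|\lambda|$, with equality at $\tilde\lambda=\lambda$. The update maximizes this expression. So no step decreases the expected complete log-likelihood, and hence none decreases the likelihood \cite{DLR}. Finally, $(\mathsf u_l-\mathsf v_l)/|\lambda|$ is the derivative of the log-likelihood in $\lambda_l$. This proves a).

Part b) is a standard bracketing argument \cite{WS}. On $[-4,5]$ all the logits are $O(\log n)$. Round the $\log\lambda_l$ and the $\theta_k$ to a grid of step $n^{-2}$, round the weights up to multiples of $1/n$, and multiply by $e^{1/n}$. By (A1) we obtain $e^{O(N\log n)}$ functions $\bar p$, each of integral $1+O(1/n)$. On $[-4,5]^2$, every model $\hat p$ lies below one of them and within $O(1/n)$ of it in $L^1$. By Markov's inequality for $\prod_i\sqrt{\bar p/p}$ and a union bound, with probability tending to one all of them satisfy
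\[
\frac1n\sum_i\log\frac{\bar p}p(X_i,Y_i)\le-\iint\big(\sqrt{\bar p}-\sqrt p\big)^2+\frac{CN\log n}n .
\]
For the $\bar p$ attached to an iterate, the left side is at least $-\Delta$ by a). The Cauchy--Schwarz inequality now bounds $\iint|\hat p-p|$ over $[-4,5]^2$, and the integral over the plane is at most twice as large.
\end{proof}

By Lemma \ref{lem:id}, in the model of Theorem \ref{th:main} the corrected algorithm keeps the mixing weights consistent at all iterations, whenever $\Delta\to0$ and $N\log n/n\to0$.

\section{Conclusions}\label{sec:con}

We have proved that estimating the marginals first and the copulas afterwards, which is consistent for a single population, need not be consistent inside EM. For each same-sign pair of Gaussian, Clayton, Gumbel or Frank copulas, there is an identifiable and almost separated mixture whose true parameters repel the iteration. More data and a finer mesh do not help, because the instability belongs to the population algorithm. Adding two cumulative sums to the spline update restores the ascent property.

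The counterexamples are bivariate and their marginals are built for the purpose. They rule out a general local convergence theorem, but they do not say how often the failure occurs in applications. Copulas with dependence of opposite signs, higher dimensions, and the speed of the corrected algorithm remain to be studied.

\end{document}
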